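\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Measurement Complexity of Adaptive Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive sparse recovery, a learner chooses linear measurements of an unknown vector $x\in\R^n$ one at a time. It must estimate $x$ with Euclidean error within a constant factor of the best $k$-sparse approximation. It has been known for over a decade that $O(k\log\log n)$ measurements suffice and that $\Omega(k+\log\log n)$ are necessary. We close this gap for all $k$ and $n$. The optimal number of measurements is
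\[
\Theta\left(k+\frac{k\lambda}{\log(2+\min\{k,\lambda\})}\right),
\qquad\text{where}\qquad
\lambda=\frac{\log\log n}{\log(2k)}.
\]
Thus, neither earlier bound is tight in general. Once $k\ge(\log n)^{\gamma}$ for a constant $\gamma>0$, the dependence on the dimension disappears: $O(k)$ measurements suffice, and $O(k/\epsilon)$ suffice for approximation factor $1+\epsilon$. When $k$ is at most polynomial in $\log\log n$, the answer is $\Theta(k\log\log n/\log^2(2k))$. Our algorithm superimposes many searches in one measurement and separates them afterwards, using estimates that only become available later. Our lower bound shows that the resulting delays are unavoidable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question in learning theory is how much a learner gains by choosing each experiment after seeing the outcomes of the earlier ones. Sparse recovery is one of the simplest high-dimensional settings in which to ask it. The learner may evaluate an unknown linear function $w\mapsto\langle w,x\rangle$ on $\R^n$ at points of its choice, and must estimate $x$ nearly as well as the best vector with $k$ nonzero entries does. If the points are fixed in advance, then $\Theta(k\log(n/k))$ measurements are necessary and sufficient \citep{glps,dipw,pw11}. \citet{ipw} showed that adaptivity reduces this number to $O(k\log\log(n/k))$.

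However, the full benefit of adaptivity has remained unknown. The best lower bound is $\Omega(k+\log\log n)$ \citep{pw13,acd}, which matches the upper bound for constant $k$ but leaves a gap as $k$ grows; see \citet{kp}. The underlying question is one of amortization. Locating a single large coordinate costs $\Theta(\log\log n)$ measurements. Must a learner who wants $k$ coordinates pay this price $k$ times, or only once?

We determine the optimal number of measurements up to a constant factor for every $k$ and $n$. Writing $\Lambda=\log\log n$ and $\lambda=\Lambda/\log(2k)$, the answer has three overlapping regimes:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Sparsity & Optimal number of measurements\\
\hline
$k\le\Lambda^{O(1)}$ & $\Theta(k\Lambda/\log^2(2k))$\\
$\Lambda\le k\le\log n$ & $\Theta(k\lambda/\log(2+\lambda))$\\
$k\ge(\log n)^{\Omega(1)}$ & $\Theta(k)$\\
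\hline
\end{tabular}
\end{center}
In the last regime, finding the large coordinates costs only a constant factor more than reading them would if their positions were known. In contrast, at $k\approx\Lambda$ the optimum is nearly the square of the previous lower bound.

\subsection{Related Work}

The closest algorithmic work is that of \citet{ipw}. They hash the coordinates into buckets and search each bucket separately. The ratio of two measurements reveals a hash value of the bucket's dominant coordinate, and discarding the coordinates with other hash values raises the signal-to-noise ratio to a constant power. We use this step, together with a peeling reduction of the kind used by them and by \citet{glps}. For approximation factor $1+\epsilon$, \citet{nswz} improved the bound to $O(k\log\log(n/k)+(k/\epsilon)\log\log(1/\epsilon))$.

On the lower bound side, $\Omega(k/\epsilon)$ measurements are necessary by the work of \citet{acd}; see \citet{pw13}. The latter paper proves the $\Omega(\log\log n)$ bound by showing that one measurement can only multiply the information about a spike's position by a constant. \citet{kp} extend this approach to obtain $\Omega(k(\log(n/k))^{1/R})$ for algorithms with a constant number $R$ of rounds, provided that $k$ is not too large. We place no limit on the number of rounds. Our Lemma~\ref{lem:capacity} is a version of their channel capacity argument. Related work studies adaptive sensing with independent noise on each measurement \citep{hcn,acd} and round lower bounds for matrix recovery \citep{kw}.

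We also borrow several general tools. Superposition and successive cancellation come from multi-user information theory \citep{cover}. The lower bound uses barycentric spanners \citep{ak} and the exchange argument behind the sampling lemma of \citet{gw}; \citet{clmmps} use a similar argument for leverage scores.

\subsection{Contributions}

Our first contribution is an algorithm in which many searches share each measurement. A search that is further along has less noise, so it can be given a much larger weight than the others and read off first. The difficulty is that it cannot then be subtracted. Its contribution is proportional to an unknown real coefficient, whose low-order digits cover up all the searches with smaller weights. We resolve this by waiting. The leading search soon estimates the same coefficient far more accurately, at which point we return to the old measurement, cancel its contribution, and read off the next search. Each additional layer doubles the waiting time. With $k$ searches to interleave, we can afford about $\log k$ layers.

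Our second contribution is a matching lower bound. Earlier arguments for the $\log\log n$ term use a spike of known magnitude. We give the spikes Gaussian magnitudes, so that they act as noise for one another. A dimension count then shows that $d$ consecutive measurements can substantially raise the effective signal strength of only about $d$ spikes. Applying this constraint at every time scale, together with a bound on the information carried by each measurement, gives exactly the rate attained by the algorithm.

\section{Problem Formulation}

We describe the measurement model (Section~\ref{sec:model}), the recovery problem (Section~\ref{sec:recovery}), and the auxiliary problem that our algorithm solves (Section~\ref{sec:location}). Throughout, $n\ge4$, logarithms have base two, $\|\cdot\|$ is the Euclidean norm, and $x_I$ is the restriction of $x$ to a set $I\subseteq[n]$.

\subsection{Adaptive Measurements}
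\label{sec:model}

An instance is an arbitrary vector $x\in\R^n$. At time $t$, the algorithm chooses $w_t\in\R^n$ as a measurable function of its random coins and of $y_1,\ldots,y_{t-1}$, and observes the real number $y_t=\langle w_t,x\rangle$. After at most $m$ measurements, it outputs $\hat x\in\R^n$. This is the model of \citet{ipw} and \citet{pw13}. The measurements are exact, and the small coordinates of $x$ play the role of noise.

\subsection{Measurement Complexity}
\label{sec:recovery}

Let $\Err_k(x)$ be the minimum of $\|x-x'\|$ over vectors $x'$ with at most $k$ nonzero entries.
\begin{definition}
Given $C>1$, the \emph{measurement complexity} $m^*(n,k,C)$ is the least $m$ for which some algorithm with $m$ measurements satisfies
\[
\PP\big[\|\hat x-x\|\le C\cdot\Err_k(x)\big]\ge\frac23\qquad(\forall x\in\R^n).
\]
\end{definition}
Our results are stated in terms of the following quantities, defined for real $\kappa\ge1$:
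\[
\Lambda=\log\log n,\qquad
\lambda(\kappa)=\frac{\Lambda}{\log(2\kappa)},\qquad
\Phi(\kappa)=\kappa+\frac{\kappa\,\lambda(\kappa)}{\log(2+\min\{\kappa,\lambda(\kappa)\})}.
\]

\subsection{The Location Problem}
\label{sec:location}

The \emph{head} $h(I)$ of a nonempty set $I\subseteq[n]$ is the index $i\in I$ that maximizes $|x_i|$, with ties broken toward the smallest index. We call $I$ \emph{$B$-dominated} if $x_I\ne0$ and $\|x_{I\setminus\{h(I)\}}\|\le|x_{h(I)}|/B$.
\begin{definition}
In the \emph{$(K,B)$-location problem}, the algorithm is given disjoint \emph{buckets} $I_1,\ldots,I_K\subseteq[n]$ and measurement access to $x$, and returns at most one index from each bucket. For every input and every $B$-dominated bucket $I_b$, it must return $h(I_b)$ with probability at least $1-1/300$.
\end{definition}
The algorithm is not told which buckets are dominated, and the other buckets are arbitrary. This matters once buckets share measurements.

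\section{Theoretical Analysis}

Section~\ref{sec:basic} records two facts that follow from standard arguments. Section~\ref{sec:main} presents the algorithm and the main theorems.

\subsection{Basic Results}
\label{sec:basic}

Exactly sparse vectors must be recovered exactly, which already forces $k$ measurements.
\begin{proposition}
\label{prop:trivial}
For all $1\le k\le n$ and $C>1$, we have $m^*(n,k,C)\ge k$.
\end{proposition}
The proof is in Appendix~\ref{app:trivial}. Next, recovery reduces to location by repeatedly hashing the coordinates that have not yet been found.
\begin{proposition}
\label{prop:reduction}
Suppose that, for some constant $B\ge1$ and every $K$, the $(K,B)$-location problem can be solved with $O(\Phi(K))$ measurements. Then for every $\epsilon\in(0,1]$, there is an algorithm that makes $O(\Phi(k/\epsilon))$ measurements and outputs a $k$-sparse vector $\hat x$ such that $\|\hat x-x\|^2\le(1+\epsilon)\Err_k(x)^2$ with probability at least $9/10$.
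\end{proposition}
The proof is in Appendix~\ref{app:reduction}.

\subsection{Matching Upper and Lower Bounds}
\label{sec:main}

We now set up Algorithm~\ref{alg:locate}, which solves the location problem.

\paragraph{Parameters.}
Let $D_1$ be a sufficiently large absolute integer constant, and define
\[
f=\Big\lceil4\sqrt{\min\{K,1+\lambda(K)\}}\Big\rceil,\qquad
g=\Big\lceil\tfrac12\log(2K)\Big\rceil,
\]
\[
f_s=\min\{f,4^s\},\qquad r_s=64f_s,\qquad D_{s+1}=D_s^{f_s}\qquad(s\ge1).
\]
The number of \emph{stages} $S$ is the least positive multiple of $fg$ such that $D_{S+1}\ge n$.

\paragraph{Cells.}
Each coordinate $i$ receives a uniform sign $\sigma_i$ and uniform \emph{digits} $\xi_{i,s,l}\in\{0,\ldots,D_s-1\}$ for $s\in[S]$ and $l\in[r_s]$, all independent. The \emph{level-$s$ cells} of a bucket are obtained by grouping its coordinates according to their digits in stages $1,\ldots,s-1$. In particular, the only level-$1$ cell is the bucket itself.

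For each bucket, we make one measurement to obtain $\nu_b=|\sum_{i\in I_b}\zeta_ix_i|$, where the $\zeta_i$ are independent standard Gaussians. Buckets with $\nu_b=0$ are \emph{retired} at once. For a level-$s$ cell $E$ of any other bucket $b$, define
\[
V(E)=\frac1{\nu_b}\sum_{i\in E}\sigma_ix_i,\qquad
W_{s,l}(E)=\frac1{\nu_b}\sum_{i\in E}\sigma_i\xi_{i,s,l}x_i,\qquad
v(E)=\frac{\sigma_{h(E)}x_{h(E)}}{\nu_b}.
\]
All three are zero if $E$ is empty. When the head dominates $E$, we have $V(E)\approx v(E)$, and $W_{s,l}(E)/V(E)$ is close to a digit of the head. The algorithm keeps one level-$s$ cell $E_{b,s}$ for each bucket, starting from $E_{b,1}=I_b$. We abbreviate $V_{b,s}=V(E_{b,s})$ and $W_{b,s,l}=W_{s,l}(E_{b,s})$. Given $\nu_b$ and $E_{b,s}$, these are linear forms in $x$ with known coefficients.

\paragraph{Schedule.}
The stages are divided into \emph{passes} of $fg$ consecutive stages, which are run one after another. If $s$ is the $i$th stage of its pass, its \emph{duration} is
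\[
\Delta_s=2^{\,g-\lceil i/f\rceil}.
\]
A pass consists of $K+f2^g$ \emph{steps}. Bucket $b$ starts the first stage of the pass at step $b$, and then spends $\Delta_s$ consecutive steps in each stage $s$. We call $(b,s)$ a \emph{task}; it \emph{begins} in the first of these steps and \emph{ends} in the last. The durations in a pass sum to less than $f2^g$, so all its tasks end within the pass. In any step, at most one task of each stage begins and at most one ends. Retired buckets are skipped, without changing the schedule of the others.

\begin{algorithm}[t]
\caption{Location by Delayed Cancellation}
\label{alg:locate}
\begin{algorithmic}[1]
\For{each step of each pass}
\For{each residue $e$ modulo $f$}
\State measure $Y=\sum D_s^{12}V_{b,s}$, summing over tasks $(b,s)$ that begin now and have $s\equiv e$
\EndFor
\For{each task $(b,s)$ that ends now, in decreasing order of $s$}
\State let $Y$ be the measurement that contains $(b,s)$
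\State\label{line:cancel} $\hat V_{b,s}\gets D_s^{-12}\big(Y-\sum D_{s'}^{12}\tilde V_{b',s'}\big)$, summing over tasks $(b',s')$ in $Y$ with $s'>s$
\State \textbf{if} $s$ is not the first stage of the pass \textbf{then} $\tilde V_{b,s-1}\gets\hat V_{b,s}$
\State \textbf{if} $|\hat V_{b,s}|<1/D_s$ \textbf{then} retire bucket $b$
\State \textbf{if} $b$ was just retired or $s$ ends the pass \textbf{then} measure $V_{b,s}$ and set $\tilde V_{b,s}\gets V_{b,s}$
\EndFor
\For{$l=1,\ldots,64f$}
\State measure $Z_l=\sum D_s^3W_{b,s,l}/\hat V_{b,s}$, summing over tasks $(b,s)$ that end now and have $r_s\ge l$
\EndFor
\For{each task $(b,s)$ that ends now}
\State $E_{b,s+1}\gets\{i\in E_{b,s}\mid\xi_{i,s,l}\equiv\mathrm{round}(Z_l/D_s^3)\pmod{D_s}\text{ for all }l\in[r_s]\}$
\EndFor
\EndFor
\State \textbf{return} the element of $E_{b,S+1}$, for each unretired bucket where this set is a singleton
\end{algorithmic}
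\end{algorithm}

The algorithm holds two estimates of each $V_{b,s}$. The early estimate $\hat V_{b,s}$ is accurate enough to decode the bucket's own digits. The late estimate $\tilde V_{b,s}$ is accurate enough to cancel the bucket from a shared measurement.

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg:locate} solves the $(K,D_1^{16})$-location problem with $O(\Phi(K))$ measurements.
\end{theorem}
We prove this theorem in Section~\ref{sec:upper}. Intuitively, the savings come from two sources. First, each stage raises $D_s$ to the power $f$, so only about $\Lambda/\log f$ stages are needed. The extra digit measurements are shared by $fg$ stages, since integers at different scales can be separated by rounding. Second, delayed cancellation lets $g$ stages share each value measurement. The resulting cost per bucket is about $\Lambda/(g\log f)$. Our next result shows that no further savings are possible.

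\begin{theorem}
\label{thm:lower}
For every $C>1$, there is $c>0$ such that $m^*(n,k,C)\ge c\,\Phi(k)$ for all $1\le k\le n$.
\end{theorem}
We prove this theorem in Section~\ref{sec:lower}. It does not require the output to be sparse. Combining the two theorems with Proposition~\ref{prop:reduction} and Lemma~\ref{lem:phi} gives our characterization.
\begin{corollary}
For every fixed $C>1$, we have $m^*(n,k,C)=\Theta(\Phi(k))$ uniformly over $1\le k\le n$. In addition, for every fixed $\gamma>0$, we have $m^*(n,k,1+\epsilon)=O(k/\epsilon)$ whenever $\epsilon\in(0,1]$ and $k/\epsilon\ge(\log n)^{\gamma}$.
\end{corollary}
The second statement holds because $\lambda(k/\epsilon)\le1/\gamma$ in this range. It meets the known $\Omega(k/\epsilon)$ lower bound.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

Since $f_s\ge4$, we have $D_{s+1}\ge D_s^4$. We take $D_1$ large enough that the elementary inequalities below hold for all $s$. This is possible because $D_s\ge D_1^{4^{s-1}}$ while $r_s\le64\cdot4^s$. We begin by checking that the algorithm can be executed, and counting its measurements.

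\begin{lemma}
\label{lem:schedule}
Every late estimate used in line~\ref{line:cancel} has already been computed. The algorithm makes $O(\Phi(K))$ measurements.
\end{lemma}
\begin{proof}
Suppose that $(b,s)$ and $(b',s')$ share a measurement $Y$ at step $t$, with $s'>s$. Then $s'\ge s+f$, so $\Delta_{s'}\le\Delta_s/2$. If $\tilde V_{b',s'}$ is measured directly, this happens at step $t+\Delta_{s'}-1$, before $(b,s)$ ends. Otherwise, it is set when $(b',s'+1)$ ends, at step
\[
t+\Delta_{s'}+\Delta_{s'+1}-1\le t+\Delta_s-1.
\]
In the case of equality, $(b',s'+1)$ is processed before $(b,s)$ because its stage is larger.

Next, $f\le5\sqrt K$ and $2^g\le2\sqrt{2K}$, so a pass has at most $16K$ steps. Each step makes $65f$ shared measurements, and each bucket is measured directly at most once per pass. Thus, a pass costs $O(fK)$. We have $\log D_{s+1}=f\log D_s$ for $s\ge f$, so $D_{s+1}\ge n$ once $s\ge f+\Lambda/\log f$. Hence there are $O(1+\Lambda/(fg\log f))$ passes, and the total cost is
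\[
O\left(fK+\frac{K\Lambda}{g\log f}\right).
\]
This is $O(\Phi(K))$, because $\Lambda/g\le2\lambda(K)$, $f^2\ge2+\min\{K,\lambda(K)\}$, and $f\le5\sqrt{1+\lambda(K)}$.
\end{proof}

Next, we show that after the first stage, \emph{every} cell of a bucket is close to having at most one nonzero coordinate, relative to the norm of the bucket. This holds even if the bucket is not dominated. It is the reason that a failed search does not go on to damage the others.

Call bucket $b$ \emph{$s$-regular} if $x_{I_b}=0$ or the following conditions hold:
\begin{itemize}
\item[(a)] For every nonempty level-$s$ cell $E$ and every $l\in[r_s]$,
\[
|V(E)-v(E)|\le D_s^{-13}\qquad\text{and}\qquad|W_{s,l}(E)-v(E)\xi_{h(E),s,l}|\le D_s^{-13}.
\]
\item[(b)] For every $s'<s$, level-$s'$ cell $E$, and $l\in[r_{s'}]$, we have $|V(E)|\le D_s$ and $|W_{s',l}(E)|\le D_s$.
\end{itemize}

\begin{lemma}
\label{lem:regular}
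For $s\ge2$, every bucket is $s$-regular with probability at least $1-3D_s^{-1/4}$. The same holds for $s=1$ if the bucket is $D_1^{16}$-dominated.
\end{lemma}
\begin{proof}
Rescale so that $\|x_{I_b}\|=1$. Then $\PP[\nu_b<D_s^{-1/4}]\le D_s^{-1/4}$.

For a nonempty cell $E$, let $\omega(E)=\|x_{E\setminus\{h(E)\}}\|^2$. Since the head has the largest magnitude,
\[
\omega(E)^2\le\sum_{i\in E}x_i^2\big(\|x_E\|^2-x_i^2\big)=\sum_{\substack{i,i'\in E\\i\ne i'}}x_i^2x_{i'}^2.
\]
For $s\ge2$, two distinct coordinates share a level-$s$ cell with probability at most $D_{s-1}^{-r_{s-1}}=D_s^{-64}$. Summing over level-$s$ cells therefore gives $\E\sum_E\omega(E)^2\le D_s^{-64}$. For $s=1$, this inequality follows from domination.

Condition on the digits. After multiplication by $\nu_b$, each difference in (a) is a Rademacher sum with variance at most $D_s^2\omega(E)$, and hence fourth moment at most $3D_s^4\omega(E)^2$. By Markov's inequality and a union bound, followed by averaging over the digits, the probability that any of these sums exceeds $D_s^{-14}$ in magnitude is at most
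\[
3(r_s+1)D_s^{4+56-64}\le D_s^{-1/4}.
\]

For (b), fix $s'<s$ and one of the forms $\nu_bV$ or $\nu_bW_{s',l}$. Its second moments, summed over the level-$s'$ cells, total at most $D_{s'}^2\le D_s^{1/2}$. Thus, the probability that any such form exceeds $D_s^{3/4}$ in magnitude on any cell is at most $s(r_s+1)/D_s\le D_s^{-1/4}$. Outside these three events, dividing by $\nu_b$ gives (a) and (b).
\end{proof}

Call a task $(b,s)$ \emph{sound} if bucket $b$ was retired before stage $s$, or if all of the following hold:
\begin{itemize}
\item[(i)] Bucket $b$ is $s$-regular.
\item[(ii)] $|\hat V_{b,s}-V_{b,s}|\le D_s^{-6}$.
\item[(iii)] Either $b$ is retired at stage $s$, or $h(E_{b,s})\in E_{b,s+1}$.
\end{itemize}
If $E_{b,s}$ is empty, then (ii) forces retirement. The \emph{value companions} of $(b,s)$ are the other tasks scheduled for its measurement $Y$, and its \emph{digit companions} are the other tasks scheduled to end in the same step. The schedule determines both sets in advance, and each contains at most one task per stage. The following deterministic lemma is the main step.

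\begin{lemma}
\label{lem:sound}
The task $(b,s)$ is sound under the following conditions:
\begin{itemize}
\item Bucket $b$ is $s$-regular, as is the bucket of each companion with stage less than $s$.
\item Each companion $(b',s')$ with $s'>s$ is sound. If it is a value companion and $s'$ does not end the pass, then $(b',s'+1)$ is also sound.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $b$ was not retired earlier. Condition (i) is given. Below, we consider only those companions that actually appear in the measurements.

\paragraph{Values.}
Let $(b',s')$ be a value companion with $s'>s$. If $V_{b',s'}$ was measured directly, it is cancelled exactly. Otherwise, soundness of $(b',s')$ implies that $E_{b',s'}$ and $E_{b',s'+1}$ have the same head, and hence the same value of $v$. Using soundness of $(b',s'+1)$ as well,
\[
D_{s'}^{12}|V_{b',s'}-\tilde V_{b',s'}|
\le D_{s'}^{12}\big(D_{s'}^{-13}+D_{s'+1}^{-13}+D_{s'+1}^{-6}\big)
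\le\frac2{D_{s'}}.
\]
These errors sum to at most $1$. By (b), the companions with smaller stages contribute at most $\sum_{s'<s}D_{s'}^{12}D_s\le2D_s^4$ to $Y$ in magnitude. Therefore,
\[
|\hat V_{b,s}-V_{b,s}|\le D_s^{-12}(1+2D_s^4)\le D_s^{-6},
\]
which is (ii).

\paragraph{Digits.}
Suppose that $b$ is not retired at stage $s$, and fix $l\in[r_s]$. Consider a task $(b',s')$ in $Z_l$ with $s'\ge s$, which may be $(b,s)$ itself. It satisfies (i), (ii), and $|\hat V_{b',s'}|\ge1/D_{s'}$. Let $\xi_{s'}$ be the $l$th stage-$s'$ digit of the head of $E_{b',s'}$. Then
\[
D_{s'}^3\left|\frac{W_{b',s',l}}{\hat V_{b',s'}}-\xi_{s'}\right|
\le D_{s'}^4\Big(D_{s'}^{-13}+D_{s'}\big(D_{s'}^{-13}+D_{s'}^{-6}\big)\Big)
\le\frac2{D_{s'}}.
\]
A task in $Z_l$ with $s'<s$ also has $|\hat V_{b',s'}|\ge1/D_{s'}$, since it was not retired. By (b), these tasks contribute at most $\sum_{s'<s}D_{s'}^4D_s\le2D_s^2$ in magnitude. Summing over the stages present in $Z_l$, we obtain
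\[
\left|\frac{Z_l}{D_s^3}-\xi_s-\sum_{s'>s}\Big(\frac{D_{s'}}{D_s}\Big)^3\xi_{s'}\right|
\le\frac{1+2D_s^2}{D_s^3}<\frac12.
\]
For $s'>s$, the number $D_{s'}/D_s$ is an integer multiple of $D_s$. Rounding and reducing modulo $D_s$ therefore returns $\xi_s$, which proves (iii).
\end{proof}

We can now finish the proof. For $s\ge2$, let $q_s$ be the maximum over buckets $b$ of the probability that $(b,s)$ is not sound. Lemmas~\ref{lem:regular} and~\ref{lem:sound} and a union bound give
\[
q_s\le6sD_s^{-1/4}+3\sum_{s'>s}q_{s'}.
\]
Since $\sum_{s'>s}D_{s'}^{-1/5}\le2D_s^{-4/5}$, downward induction on $s$ yields $q_s\le D_s^{-1/5}$. If $I_b$ is $D_1^{16}$-dominated, the same calculation shows that $(b,1)$ fails to be sound with probability at most $D_1^{-1/5}$.

Fix such a bucket. Except with probability at most
\[
\sum_{s\ge1}D_s^{-1/5}+\frac{16}{D_1^2}+nD_{S+1}^{-64}\le\frac1{300},
\]
all its tasks are sound, $\nu_b\le D_1\|x_{I_b}\|/4$, and its head is alone in its level-$(S+1)$ cell. On this event, every cell $E$ that contains $h(I_b)$ has $|v(E)|\ge2/D_1$. If $h(I_b)\in E_{b,s}$, then (i) and (ii) give $|\hat V_{b,s}|\ge2/D_1-2D_s^{-6}\ge1/D_s$. So the bucket is not retired, and $h(I_b)\in E_{b,s+1}$ by (iii). By induction, $E_{b,S+1}=\{h(I_b)\}$. Together with Lemma~\ref{lem:schedule}, this proves the theorem. \hfill$\square$

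\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Fix $C$ and a recovery algorithm with $m$ measurements. By Proposition~\ref{prop:trivial}, $m\ge k$. This proves the theorem if $n$ is bounded in terms of $C$ or if $k>(\log n)^{1/5}$, since then $\Phi(k)=O(k)$. The theorem is also immediate if $m>k\Lambda$. Thus, we may assume that $n$ is sufficiently large and that
\[
M:=m+k\le(\log n)^{1/4}.
\]

\paragraph{The hard distribution.}
Let $N=\lfloor n/k\rfloor$. We use $k$ blocks of $N$ coordinates and set any remaining coordinates to zero. Writing $e_{j,i}$ for the $i$th standard basis vector of block $j$, let
\[
x=z+\sqrt N\sum_{j=1}^k\alpha_je_{j,X_j}.
\]
Here $z\sim\mathcal N(0,I_{kN})$, each $X_j$ is uniform on $[N]$, and $\alpha_j\sim\mathcal N(0,\rho^2)$ with $\rho=12000(C+1)$, all independently. By fixing its coins, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ under this distribution. Let $\hat X_j$ be the position of an entry of $\hat x$ with largest magnitude in block $j$, and call the block \emph{located} if $\hat X_j=X_j$.

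\begin{lemma}
\label{lem:located}
With probability at least $0.64$, at least $k/2$ blocks are located.
\end{lemma}
\begin{proof}
By Markov's inequality, each of the following holds with probability at least $0.99$: $\|z\|^2\le100kN$, and at most $k/4$ blocks have $|\alpha_j|<\rho/400$. Suppose that both hold and that the algorithm succeeds. Since $\Err_k(x)\le\|z\|$, we have
\[
\|\hat x-(x-z)\|^2\le100(C+1)^2kN.
\]
A block that is not located contributes at least $\min_{d\ge0}\{(\sqrt N|\alpha_j|-d)^2+d^2\}=N\alpha_j^2/2$ to the left side. By the choice of $\rho$, at most $k/4$ such blocks have $|\alpha_j|\ge\rho/400$.
\end{proof}

Append the $k$ measurements $e_{j,\hat X_j}$. By Gram--Schmidt, replacing any redundant measurement with a new direction, we may assume that $w_1,\ldots,w_M$ are orthonormal in $\R^{kN}$. Define $u_j(t)=\sqrt N\langle w_t,e_{j,X_j}\rangle$, and let $u_j^t=(u_j(1),\ldots,u_j(t))$ and $u_j=u_j^M$. Note that $u_j(t)$ is a function of $X_j$ and $y_{<t}$. By Lemma~\ref{lem:gaussian},
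\begin{equation}
\label{eq:channel}
y_t\mid(X,\alpha,y_{<t})\sim\mathcal N\Big(\sum_{j=1}^k\alpha_ju_j(t),\,1\Big).
\end{equation}
If block $j$ is located, then $e_{j,X_j}$ lies in the span of the measurements, so $\|u_j\|^2=N$.

\paragraph{Raw and effective strength.}
Let $J$ be a uniformly random subset of $[k]$, independent of everything else. We call its elements \emph{targets}. The set $J$ is used only in the analysis, where we regard the spikes outside $J$ as additional Gaussian noise. Let
\[
\Sigma=I_M+\rho^2\sum_{i\notin J}u_iu_i^{\top}=LL^{\top},
\]
where $L$ is lower triangular with positive diagonal. Set $\tilde u_j=L^{-1}u_j$ and $\tilde y=L^{-1}y$, and let $\tilde u_j^t$ denote the first $t$ entries of $\tilde u_j$. For $0\le t\le M$, define the \emph{raw strength} and the \emph{effective strength} of block $j$ by
\[
a_j(t)=\log\max\{1,\|u_j^t\|\}\qquad\text{and}\qquad p_j(t)=\log\max\{1,\|\tilde u_j^t\|\}.
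\]
Both are nondecreasing in $t$. The leading $t\times t$ block of $L$ is the Cholesky factor of the corresponding block of $\Sigma$, so Lemma~\ref{lem:identities} gives
\begin{equation}
\label{eq:ridge}
\|\tilde u_j^t\|^2=\min_{c}\Big\{\Big\|u_j^t-\sum_{i\notin J}c_iu_i^t\Big\|^2+\rho^{-2}\|c\|^2\Big\}.
\end{equation}
In particular, $p_j(t)\le a_j(t)\le\frac12\log N$. Our key lemma says that, for most targets, effective strength lags behind raw strength.

\begin{lemma}
\label{lem:window}
For all fixed $0\le t<t'\le M$, we have
\[
\E\big|\{j\in J\mid p_j(t')>a_j(t)+\log(2k)\}\big|\le t'-t.
\]
\end{lemma}
\begin{proof}
Condition on everything except $J$. Let $A_i=2^{a_i(t)}\ge1$ and
\[
\bar u_i=A_i^{-1}\big(u_i(t+1),\ldots,u_i(t')\big)\in\R^{t'-t}.
\]
For each $T\subseteq[k]$, use Lemma~\ref{lem:spanner} to fix a set $\mathcal B(T)\subseteq T$ of size at most $t'-t$ such that every $\bar u_j$ with $j\in T$ is a combination of $\{\bar u_i\mid i\in\mathcal B(T)\}$ with coefficients in $[-1,1]$.

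Call $j$ \emph{exposed} if $j\in\mathcal B(J^c\cup\{j\})$. This event is independent of whether $j\in J$, so
\[
\sum_j\PP[j\in J,\ j\text{ exposed}]=\sum_j\PP[j\notin J,\ j\text{ exposed}]=\E|\mathcal B(J^c)|\le t'-t.
\]
If a target $j$ is not exposed, then $\bar u_j=\sum_{i\notin J}\beta_i\bar u_i$ with $|\beta_i|\le1$. Take $c_i=\beta_iA_j/A_i$ in \eqref{eq:ridge} at time $t'$. The residual vector vanishes at times $t+1,\ldots,t'$. Its first $t$ entries have norm at most $A_j+\sum_{i\notin J}|c_i|A_i\le kA_j$. Also, $\|c\|^2\le kA_j^2$. Hence $\|\tilde u_j^{t'}\|\le2kA_j$, so $j$ is not counted in the statement.
\end{proof}

Next, we bound raw strength in terms of past effective strength. To aim a measurement at a spike, the algorithm needs information about its position, and effective strength limits the rate at which this information arrives. Let $\theta_0$ be the power of two in $[\sqrt{\log n},2\sqrt{\log n})$.

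\begin{lemma}
\label{lem:capacity}
With probability at least $0.98$, the following holds simultaneously for all $T\subseteq J$ and all times $(\tau_j)_{j\in T}$ in $[M]$:
\begin{equation}
\label{eq:capacity}
\sum_{j\in T}2a_j(\tau_j)\le\theta_0+\sum_{t=1}^M\max_{j\in T:\,\tau_j>t}p_j(t).
\end{equation}
Here, a maximum over the empty set is zero.
\end{lemma}
\begin{proof}
Let $\Gamma=100\rho k$. With probability at least $0.99$, we have $\sum_{j\in J}|\alpha_j|\le\Gamma$. Condition on $J$ and on values of $\alpha_J$ with this property. A \emph{pattern} consists of $T$, the times $\tau_j$, and integers $d_1,\ldots,d_M$ between $0$ and $\lceil\frac12\log N\rceil$. There are at most $(M+1)^k(\log n)^M$ patterns. Fix one, and let $T_t=\{j\in T\mid\tau_j>t\}$. Let $\mathcal F$ be the event that $p_j(t)\le d_t$ for all $t$ and all $j\in T_t$.

Condition also on $X_i$ for all $i\notin T$. Multiply the densities in \eqref{eq:channel} and integrate out $\alpha_{J^c}$. For fixed $X$ and $y$, the vectors $u_i$ do not depend on $\alpha$, so this is an ordinary Gaussian integral. Writing $\varphi$ for the standard normal density, the joint density of $(X_T,y)$ is
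\[
P(X_T,y)=N^{-|T|}\prod_{t=1}^M\frac1{L_{tt}}\,\varphi\Big(\tilde y_t-\sum_{j\in J}\alpha_j\tilde u_j(t)\Big).
\]
We compare it with an experiment in which each spike $j\in T$ is switched off before time $\tau_j$, and the noise is inflated. Let $R_t^2=1+\Gamma^24^{d_t}$ and
\[
Q(X_T,y)=N^{-|T|}\prod_{t=1}^M\frac1{L_{tt}R_t}\,\varphi\bigg(\frac{\tilde y_t-\sum_{j\in J\setminus T_t}\alpha_j\tilde u_j(t)}{R_t}\bigg).
\]
Under our conditioning, the first $t$ rows of $L$ depend only on $y_{<t}$. Thus, $\tilde y_t$ equals $y_t/L_{tt}$ plus a function of $y_{<t}$, and $\tilde u_j(t)$ depends only on $X_j$ and $y_{<t}$. It follows that the $t$th factor of $Q$ is a probability density in $y_t$, and that it does not involve $X_j$ for $j\in T_t$.

Consequently, $Q$ is a probability distribution under which each $X_j$ with $j\in T$ is uniform and independent of $(X_{T\setminus\{j\}},y_{<\tau_j})$. The unit vectors $w_1,\ldots,w_{\tau_j}$ are determined by $y_{<\tau_j}$, so
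\[
\E_Q\big[4^{a_j(\tau_j)}\mid X_{T\setminus\{j\}},y_{<\tau_j}\big]\le1+\tau_j\le2M.
\]
Removing the factors in decreasing order of $\tau_j$ gives $\E_Q\prod_{j\in T}4^{a_j(\tau_j)}\le(2M)^k$.

On $\mathcal F$, we have $|\sum_{j\in T_t}\alpha_j\tilde u_j(t)|\le\Gamma2^{d_t}$. By Lemma~\ref{lem:identities}, the ratio of the $t$th factors of $P$ and $Q$ is then at most $\sqrt e\,R_t\le3\Gamma2^{d_t}$. Therefore,
\[
\E_P\Big[\mathbf 1_{\mathcal F}\prod_{j\in T}4^{a_j(\tau_j)}\Big]\le(2M)^k(3\Gamma)^M2^{\sum_td_t}.
\]
Now average over $X_{T^c}$, apply Markov's inequality, and take a union bound over patterns. With conditional probability at least $0.99$, every pattern whose event $\mathcal F$ occurs satisfies
\[
\sum_{j\in T}2a_j(\tau_j)\le\sum_{t=1}^Md_t+O\big(M\log(M\rho\log n)\big).
\]
Finally, take $d_t=\lceil\max_{j\in T_t}p_j(t)\rceil$. Since $M\le(\log n)^{1/4}$, the last term and the rounding errors total at most $\theta_0$ for large $n$.
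\end{proof}

\paragraph{Epochs.}
For each target $j$, we divide time into \emph{epochs} $(t_i,t_{i+1}]$, suppressing $j$ from the notation. Start from $t_0=0$ and the value $\theta_0$ above. While $t_i<M$, define
\begin{align*}
t_{i+1}&=\min\big(\{t\in(t_i,M]\mid p_j(t)>\theta_i\}\cup\{M\}\big),\\
\theta_{i+1}&=\text{the least power of two that is at least }\max\{\theta_i,2a_j(t_{i+1})\}.
\end{align*}
This epoch has \emph{level} $\theta_i$, \emph{length} $t_{i+1}-t_i$, and \emph{gain} $\theta_{i+1}/\theta_i\ge1$. We always have $\theta_i\ge\max\{\theta_0,2a_j(t_i)\}$. Since $p_j\le a_j$ and both are nondecreasing,
\begin{equation}
\label{eq:below}
p_j(t)\le\theta_i\qquad(\forall t<t_{i+1}).
\end{equation}
If the epoch is not the target's last one, then
\begin{equation}
\label{eq:above}
p_j(t_{i+1})>\theta_i\ge a_j(t_i)+\theta_0/2\ge a_j(t_i)+\log(2k),
\end{equation}
and $\theta_{i+1}\ge2p_j(t_{i+1})>\theta_i$. Thus, each target has at most one epoch at each level. Let $n_\ell$ be the number of epochs, over all targets, with length in $[2^\ell,2^{\ell+1})$.

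\begin{lemma}
\label{lem:epochs}
We have $\E\sum_{\ell\ge0}n_\ell=O(M\log(2k))$ and $\E\sum_{\ell\ge0}(\ell+4)n_\ell=O(M\log^2(2k))$.
\end{lemma}
\begin{proof}
Fix $\ell$ with $2^\ell\le M$, and an integer $0\le q<M/2^\ell$. Each target has at most one epoch counted by $n_\ell$ with $t_i\in[q2^\ell,(q+1)2^\ell)$. If this epoch is not its last, then by \eqref{eq:above} and monotonicity, the target is counted in Lemma~\ref{lem:window} with $t=q2^\ell$ and $t'=\min\{M,(q+3)2^\ell\}$. There are at most $2M/2^\ell$ values of $q$ and at most $k\le M$ last epochs, so $\E n_\ell\le7M$. Also, $n_\ell\le kM/2^\ell$, since the epochs of a target are disjoint. We use the first bound for $\ell\le\log k$ and the second for $\ell>\log k$.
\end{proof}

We now combine the lemmas. Since $J$ is independent of the run, with probability at least $0.32$, at least $k/4$ targets are located. By Markov's inequality, each sum in Lemma~\ref{lem:epochs} is at most ten times its mean with probability at least $0.9$. These three events and the event of Lemma~\ref{lem:capacity} hold together with probability at least $0.1$. Fix an outcome on which they do, and write $G_e$ for the gain of epoch $e$.

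For a located target, the final value of $\theta_i$ is at least $2a_j(M)=\log N\ge\frac12\log n$. Its gains therefore multiply to at least $\frac14\sqrt{\log n}\ge2^{\Lambda/3}$. Summing over all epochs of all targets,
\begin{equation}
\label{eq:progress}
\sum_e\log G_e\ge\frac{k\Lambda}{12}.
\end{equation}
We bound this sum from above in two ways.

\paragraph{Large gains take time.}
Fix a target $j$, and let $U_i=\theta_0+\sum_{1\le t<t_i}p_j(t)$. Applying \eqref{eq:capacity} with $T=\{j\}$ gives $2a_j(t_i)\le U_i$. Since $\theta_{i+1}\le\max\{\theta_i,4a_j(t_{i+1})\}$, induction shows that $\theta_i\le2U_i$. By \eqref{eq:below},
\[
U_{i+1}\le U_i+(t_{i+1}-t_i)\theta_i\le3(t_{i+1}-t_i)U_i.
\]
As $U_0=\theta_0$, the gains of this target multiply to at most $\prod_i6(t_{i+1}-t_i)$. Hence
\begin{equation}
\label{eq:first}
\sum_e\log G_e\le\sum_{\ell\ge0}(\ell+4)n_\ell=O\big(M\log^2(2k)\big).
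\end{equation}

\paragraph{Epochs at one level share their gains.}
Fix a level $\theta$. Let $T$ be the set of targets with an epoch at this level, and let $\tau_j$ be the end of that epoch. By \eqref{eq:capacity} and \eqref{eq:below},
\[
\sum_{j\in T}2a_j(\tau_j)\le\theta_0+M\theta\le2M\theta.
\]
The epoch of target $j$ has gain at most $1+4a_j(\tau_j)/\theta$, so the gains at level $\theta$ sum to at most $k+4M\le5M$. All levels are powers of two between $\sqrt{\log n}$ and $2\log n$, so there are at most $\Lambda$ of them, and $\sum_eG_e\le5M\Lambda$. Let $F=2+\lambda(k)$. Using $\log G\le\log F+G/F$ and $\Lambda/F\le\log(2k)$, we obtain
\begin{equation}
\label{eq:second}
\sum_e\log G_e\le\log F\sum_{\ell\ge0}n_\ell+\frac{5M\Lambda}F=O\big(M\log(2k)\log(2+\lambda(k))\big).
\end{equation}

Comparing \eqref{eq:progress} with the smaller of \eqref{eq:first} and \eqref{eq:second} gives
\[
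M=\Omega\left(\frac{k\,\lambda(k)}{\log(2+\min\{k,\lambda(k)\})}\right).
\]
Since $m\ge M/2$ and $m\ge k$, we conclude that $m=\Omega(\Phi(k))$. \hfill$\square$

\section{Conclusion}

We have determined the number of adaptive measurements needed for constant-factor sparse recovery in the Euclidean norm, for every sparsity and dimension. The $\log\log n$ cost of locating one coordinate can be shared among many searches. It disappears into the $O(k)$ cost of reading the coordinates exactly when $k\ge(\log n)^{\Omega(1)}$.

Two questions remain open. First, our algorithm is highly sequential, and we do not know how few rounds are compatible with $O(k)$ measurements; the results of \citet{kp} rule out a constant number in general. Second, our characterization treats the approximation factor as fixed. We have not determined the joint dependence on $n$, $k$, and a vanishing $\epsilon$ when $k/\epsilon=(\log n)^{o(1)}$.

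\appendix

\section{Proofs for Section~\ref{sec:basic}}

\subsection{Proof of Proposition~\ref{prop:trivial}}
\label{app:trivial}

Let $x$ be standard Gaussian on the first $k$ coordinates and zero elsewhere. Then $\Err_k(x)=0$, so success means $\hat x=x$. Fix the algorithm's coins and orthonormalize its measurements on these coordinates. By Lemma~\ref{lem:gaussian}, after fewer than $k$ measurements, the conditional law of $x$ is Gaussian on an affine subspace of positive dimension. Thus, the success probability is zero. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

Let $K$ be the least power of two that is at least $600B^2k/\epsilon$. In round $r=0,\ldots,\log K$, assign the unread coordinates independently and uniformly to $K_r=K/2^r$ buckets. Solve the location problem, and read each returned coordinate with one measurement. At the end, output the $k$ largest coordinates that were read, or all of them if there are fewer. By Lemma~\ref{lem:phi}, the number of measurements is
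\[
O\Big(\sum_r\Phi(K_r)\Big)=O\Big(\Phi(K)\sum_r(1+r)^22^{-r}\Big)=O(\Phi(k/\epsilon)).
\]

Let $H_0$ index the $k$ largest coordinates of $x$ in magnitude, and let $\eta=\Err_k(x)^2$. For the analysis, call $i\in H_r$ \emph{abandoned} in round $r$ if $x_i^2\le300B^2\eta/K_r$. Let $H_{r+1}$ consist of the elements of $H_r$ that are neither abandoned nor read in round $r$. Let $\mathcal G_r$ be the event that $|H_{r'}|\le k4^{-r'}$ for all $r'\le r$. On $\mathcal G_r$, the squared norm of the coordinates abandoned through round $r$ is at most
\[
\sum_{r'\le r}k4^{-r'}\cdot\frac{300B^2\eta\,2^{r'}}K\le\epsilon\eta.
\]

Condition on a history before round $r$ that satisfies $\mathcal G_r$, and fix $i\in H_r$ that is not abandoned. It shares a bucket with another element of $H_r$ with probability at most $k4^{-r}/K_r\le1/300$. The unread coordinates outside $H_r$ have squared norm at most $2\eta$. By Markov's inequality, those in the bucket of $i$ have squared norm greater than $x_i^2/B^2$, or equal to it, with probability at most $2/300$. If neither event occurs, the bucket is $B$-dominated with head $i$. Including the failure probability of the location algorithm, we get $\PP[i\in H_{r+1}]\le1/75$.

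By induction, $\E[|H_{r+1}|\mathbf 1_{\mathcal G_r}]\le k\,75^{-(r+1)}$. Thus, all the events $\mathcal G_r$ hold except with probability at most $\sum_{r\ge1}(4/75)^r<1/10$. In that case, $H_{\log K+1}$ is empty, so the unread part of $H_0$ has squared norm at most $\epsilon\eta$. The output captures at least as much squared norm as the read part of $H_0$. Hence $\|\hat x-x\|^2\le(1+\epsilon)\eta$. \hfill$\square$

\section{Helper Lemmas}

\begin{lemma}[Regularity of $\Phi$]
\label{lem:phi}
If $\kappa\ge1$ and $\kappa'=2^r\kappa$ with $r\ge0$, then $\Phi(\kappa)/\kappa$ and $\Phi(\kappa')/\kappa'$ are within a factor $(1+r)^2$ of each other.
\end{lemma}
\begin{proof}
We have $\lambda(\kappa')\le\lambda(\kappa)\le(1+r)\lambda(\kappa')$. Let $\mu=\min\{\kappa,\lambda(\kappa)\}$ and define $\mu'$ likewise, so that $\mu'\le2^r\mu$ and $\mu\le(1+r)\mu'$. For $c\ge1$ and $d\ge0$, we have $\log(2+cd)\le(1+\log c)\log(2+d)$. Thus, $\log(2+\mu')\le(1+r)\log(2+\mu)$ and $\log(2+\mu)\le(1+r)^2\log(2+\mu')$. Substituting into the definition of $\Phi$ gives both directions.
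\end{proof}

\begin{lemma}[Adaptive Gaussian projections]
\label{lem:gaussian}
Let $z$ be a standard Gaussian vector. Let $w_1,\ldots,w_t$ be orthonormal, with each $w_i$ a measurable function of $\langle w_1,z\rangle,\ldots,\langle w_{i-1},z\rangle$. Then these $t$ inner products are independent standard Gaussians. Given their values, the projection of $z$ onto the orthogonal complement of $w_1,\ldots,w_t$ is standard Gaussian on that subspace.
\end{lemma}
\begin{proof}
Use induction on $t$. Given the earlier inner products, $w_t$ is a fixed unit vector in the remaining subspace, and orthogonal components of a standard Gaussian vector are independent.
\end{proof}

\begin{lemma}[Barycentric spanners]
\label{lem:spanner}
Every finite family of vectors in $\R^d$ has a subfamily of size at most $d$ such that each vector in the family is a linear combination of the subfamily with coefficients in $[-1,1]$.
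\end{lemma}
\begin{proof}
Among the subfamilies that form a basis of the span, choose one of maximum volume. By Cramer's rule, a coefficient of magnitude greater than $1$ would give a basis of larger volume.
\end{proof}

\begin{lemma}[Two quadratic identities]
\label{lem:identities}
For any matrix $U$, vector $u$, and $\rho>0$,
\[
u^{\top}(I+\rho^2UU^{\top})^{-1}u=\min_c\big\{\|u-Uc\|^2+\rho^{-2}\|c\|^2\big\}.
\]
For any $\mu\in\R$ and $R>1$,
\[
\sup_{y\in\R}\frac{\varphi(y-\mu)}{R^{-1}\varphi(y/R)}=R\exp\left(\frac{\mu^2}{2(R^2-1)}\right).
\]
\end{lemma}
\begin{proof}
The optimizers are $c=\rho^2U^{\top}(I+\rho^2UU^{\top})^{-1}u$ and $y=\mu R^2/(R^2-1)$, respectively.
\end{proof}

\end{document}
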